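# Parallel Sampling of Discrete Distributions via the Signs of Newton's Series: A Threshold at Order Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-difference proposals try to update many coordinates of a discrete distribution at once, without assuming a smooth energy. However, it is not known which nonsmooth energies allow this. We give an answer in terms of the signs of the coefficients in Newton's series. Consider an energy on $\{0,1\}^d$ with bounded first differences. If its differences of any one order $k\ge3$ share a sign, then $d$ steps of the Gibbs sampler can be simulated exactly in $O(\log d)$ parallel rounds. Each round costs as much as one Metropolis-adjusted Newton step. This covers facility location, coverage and all polynomial energies of fixed degree, with no Dobrushin or Hessian condition. We also prove that order three is the exact threshold. There are monotone submodular energies with bounded differences on which the Gibbs sampler mixes in $O(d\log d)$ steps, while every algorithm with polynomially many evaluations per round needs $d/\mathrm{polylog}(d)$ rounds.

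## 1 INTRODUCTION

Many models in machine learning are distributions over subsets, such as sets of facilities, sentences or images. The standard way to sample them is the Gibbs sampler. It changes one coordinate per step, so even in the best case its number of sequential steps grows linearly with the dimension $d$.

Informed proposals aim to remove this bottleneck. The discrete Langevin proposal (Zhang et al., 2022) moves many coordinates using the gradient of a differentiable extension. The Newton proposal of Xiang et al. (2023) uses finite differences instead, so it applies to energies such as facility location. Its spectral gap guarantee, however, loses a factor exponential in $d$. Known parallel speed-ups for the Gibbs sampler assume weak or specially structured interactions. The natural measures of interaction strength are of order $d$ even for facility location with one customer.

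What these models do have is sign structure. Monotonicity is a sign condition on first differences, and submodularity is one on second differences. We therefore ask: *which sign conditions on Newton's series allow a sampler to update many coordinates at once?* Our contributions are the following.

- We prove that a sign condition at a single order forces a bounded function to have logarithmic sensitivity throughout a random subcube (Theorem 1).
- We deduce that, for every fixed order $k\ge3$, a sweep of the Gibbs sampler takes $O(\log d)$ rounds of $2d$ evaluations (Theorem 2). The simulation is exact and assumes nothing about mixing.
- We show that orders one and two together allow at most a polylogarithmic speed-up in the worst case, for any algorithm (Theorem 3).

**Table 1:** Worst-case number of rounds, for bounded first differences and a bounded log-Sobolev constant.

| Sign condition | Examples | Rounds |
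|---|---|---|
| Orders 1 and 2 | Monotone submodular energies | $\tilde\Theta(d)$ |
| Any one order $k\ge3$ | Facility location, coverage, polynomials | $O(\log^2 d)$ |

## 2 RELATED WORK

**Informed Proposal** Locally-balanced proposals (Zanella, 2020) and their gradient approximation (Grathwohl et al., 2021) make local moves. Zhang et al. (2022) and Xiang et al. (2023) factorize the proposal over coordinates. Gissler et al. (2026) study convergence rates of discrete Langevin schemes. Rebeschini and Karbasi (2015) give Dobrushin-type conditions under which the Gibbs sampler mixes rapidly for submodular energies.

**Parallel Gibbs Sampling** The closest work is by Liu and Yin (2022), following Feng et al. (2021). They simulate single-site dynamics by a fixed-point iteration, which they analyze when the worst-case influence matrix has bounded norm. Algorithm 1 below is their iteration. Our contribution to it is an analysis without that assumption. For high-temperature $p$-spin models, Lee (2023) obtains $\tilde O(d^{1/2})$ rounds in total variation and Anari et al. (2026) obtain $\tilde O(d^{1/3})$.

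**Lower Bound on Rounds** Pozza and Zanella (2024) limit the speed-up of multiproposal chains. Anari et al. (2024) prove an $\tilde\Omega(d^{1/3})$ bound for arbitrary distributions under the stronger counting oracle. Dogariu (2026) and Kou and Wang (2026) treat continuous targets. Chakrabarty et al. (2022) prove a nearly linear bound for submodular minimization. Our construction borrows the hidden path of Aldous (1983) and the round-by-round hiding argument of Nemirovski (1994). The difficulty is to obtain bounded differences, submodularity and optimal mixing together.

**Higher-Order Monotonicity** Set functions with signed higher differences were studied by Foldes and Hammer (2005), and order three appears in Korula et al. (2018). Bounded submodular functions have bounded average sensitivity (Feldman and Vondrák, 2016). The sensitivity of bounded low-degree polynomials was studied by Bačkurs and Bavarian (2014) and by Filmus et al. (2016), from whom we take the use of Markov's inequality for polynomials. Theorem 1 covers both classes.

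## 3 PRELIMINARY

The target is $\pi(\theta)\propto\exp(U(\theta))$ on $\{0,1\}^d$, with $d\ge2$. The letter $C$ denotes absolute constants that may change between lines.

**Finite Difference** Let $\Delta_if(\theta)=f(\theta^{i\to1})-f(\theta^{i\to0})$ and $\Delta_J=\prod_{i\in J}\Delta_i$. The values $\Delta_Jf$ with $|J|=k$ are the coefficients of order $k$ in Newton's series. We call $f$ **signed at order $k$** if these values, over all $|J|=k$ and all $\theta$, are all nonnegative or all nonpositive.

**Multilinear Extension** The multilinear extension $F(x)$, for $x\in[0,1]^d$, is the mean of $f$ under independent $\mathrm{Bernoulli}(x_i)$ coordinates. Its derivative $\partial_JF$ is the multilinear extension of $\Delta_Jf$.

**Rounds** An $(R,Q)$-sampler is a randomized algorithm that evaluates $U$ in $R$ adaptive rounds, at no more than $Q$ points per round. Its other computation is unrestricted. One step of the Metropolis-adjusted Newton algorithm uses $O(1)$ rounds of $O(d)$ evaluations.

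**Gibbs Sampler** A step draws a uniform coordinate $i$ and a uniform $u\in[0,1]$. It sets $\theta_i=\mathbf 1\{u\le\sigma(\Delta_iU(\theta))\}$, where $\sigma(v)=1/(1+e^{-v})$. A *sweep* is $d$ steps.

For a positive weight $\nu$ on a box of an integer lattice, define
$$\mathcal E_\nu(f)=\sum_{\{x,y\}}\min\{\nu(x),\nu(y)\}\,(f(x)-f(y))^2,$$
where the sum is over nearest-neighbour pairs. The log-Sobolev constant $\kappa(\pi)$ is the least $\kappa$ such that $\mathrm{Ent}_\pi(f^2)\le\kappa\,\mathcal E_\pi(f)$ for all $f$. If $|\Delta_iU|\le B$ with $B\ge1$, the Gibbs sampler reaches total variation distance $\varepsilon$ from any start in
$$O\big(\kappa(\pi)\,d\log(Bd/\varepsilon)\big)\tag{1}$$
steps (Diaconis and Saloff-Coste, 1996).

## 4 PARALLEL SWEEPS VIA REFRESHED FINITE DIFFERENCES

The Newton proposal freezes the finite differences at the current state and updates all coordinates from them. The first round of Algorithm 1 does the same. Each later round recomputes the differences along the trajectory from the previous round, reusing the random numbers.

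> **Algorithm 1** One parallel sweep (Liu and Yin, 2022).
>
> **given:** state $\theta$.
>
> **sample** coordinates $i_1,\dots,i_d$ and uniforms $u_1,\dots,u_d$. Set $X^0_t=\theta$ for $0\le t\le d$.
>
> **for** $\ell=0,1,2,\dots$
> 1. For all $t$ in parallel, compute $y_t^{\ell+1}=\mathbf 1\{u_t\le\sigma(\Delta_{i_t}U(X^\ell_{t-1}))\}$.
> 2. Let $X^{\ell+1}$ start at $\theta$ and write $y^{\ell+1}_t$ in coordinate $i_t$ at step $t$.
> 3. If $X^{\ell+1}=X^\ell$, **output** $X^\ell_d$.

Each round uses $2d$ evaluations. By induction on $t$, the only fixed point is the Gibbs trajectory driven by $(i_t,u_t)$, and $X^\ell$ agrees with it up to step $\ell$. The output is therefore exact after at most $d+1$ rounds. We will show that far fewer rounds suffice.

## 5 A VIEW FROM THE MULTILINEAR EXTENSION

A wrong bit in coordinate $j$ changes the finite differences by $\sum_i|\Delta_i\Delta_jU(\theta)|$ in total. This is the sensitivity of the bounded function $\Delta_jU$. It can be of order $d$, as for $U=\max_i\theta_i$ at $\theta=0$.

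One dimension suggests when such states are exceptional. A bounded monotone function on an interval can jump anywhere. A bounded function with a monotone derivative of some positive order is Lipschitz away from the endpoints. On the cube, fixing a random fraction of the coordinates plays the role of staying away from the endpoints.

**Theorem 1.** *Let $q\ge1$, and let $f:\{0,1\}^d\to[-B,B]$ be signed at order $q+1$. Let $0<p\le1/2$. Suppose that each of the random vectors $Y$ and $\mathbf 1-Y'$ has independent $\mathrm{Bernoulli}(p)$ coordinates; their coupling is arbitrary. For every integer $\Lambda\ge1$, with probability at least $1-2^{1-\Lambda}$,*
$$\sum_{j=1}^d|\Delta_jf(\theta)|\le \frac{C^qB\Lambda}{p}\qquad\text{for every }\theta\in\{0,1\}^d\text{ with }Y\le\theta\le Y'.$$

**Remark.** The OR of about $\Lambda/p$ variables shows that the factor $\Lambda/p$ is needed. The majority function shows that the statement fails for $q=0$. Uniformity in $\theta$ is essential for us, because the iterates of Algorithm 1 have no tractable distribution.

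## 6 THEORETICAL ANALYSIS

We first treat orders three and above, and then orders one and two. All proofs are in the appendix.

### 6.1 Logarithmic Rounds from Order Three On

**Theorem 2.** *Let $U$ be signed at some order $k\ge3$, and let $|\Delta_iU|\le B$ with $B\ge1$. Run Algorithm 1 for $\tau$ sweeps from a uniformly random state. The result has exactly the law of $\tau d$ Gibbs steps. With probability at least $1-\varepsilon$, every sweep ends within*
$$C^kBe^B\log(d\tau/\varepsilon)$$
*rounds of $2d$ evaluations.*

For fixed $k$ and $B$ and polynomially many sweeps, one round thus does the work of $\Omega(d/\log d)$ Gibbs steps.

### 6.2 Nearly Linear Rounds at Orders One and Two

**Theorem 3.** *There are absolute constants $C_0,\kappa_0$ with the following property. Let $Q\ge d$ and $1\le R\le d/(C_0\log Q)^{37}$. For every $(R,Q)$-sampler there is an energy $U$ such that:*

1. *$U$ is monotone and submodular, with $0\le\Delta_iU\le2$;*
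2. *$\kappa(\pi)\le\kappa_0$, so the Gibbs sampler mixes in $O(d\log d)$ steps from every start;*
3. *the law of the output is at total variation distance at least $1-1/Q$ from $\pi$.*

**Remark.** The theorem covers Newton proposals of any fixed order, locally-balanced and multiple-try proposals, tempering, and Monte Carlo use of the multilinear extension. Even with $\exp(d^{o(1)})$ evaluations per round, all of them need $d^{1-o(1)}$ rounds. We have not optimized the exponent 37.

Theorems 2 and 3, together with (1), give the threshold.

**Corollary.** *Fix $k\ge1$, $B\ge2$, $\kappa\ge\kappa_0$ and $c\ge2$. Consider the energies signed at order $k$ with $|\Delta_iU|\le B$ and $\kappa(\pi)\le\kappa$. The number of rounds of $d^c$ evaluations needed to sample all of them within total variation distance $1/4$ is $\tilde\Theta(d)$ if $k\le2$, and $O(\log^2d)$ if $k\ge3$.*

## 7 APPLICATIONS

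### 7.1 Facility Location

Let $U(\theta)=\sum_j\max_i c_{ij}\theta_i-\lambda\sum_i\theta_i$ with $c_{ij},\lambda\ge0$. The identity
$$\max_ic_{ij}\theta_i=\int_0^\infty\Big(1-\prod_{i:\,c_{ij}>v}(1-\theta_i)\Big)\,dv$$
shows that all third differences are nonnegative. Theorem 2 applies with $B=\max\{1,\lambda,\max_i\sum_jc_{ij}\}$, however many facilities compete for one customer. Weighted coverage is a special case.

### 7.2 Extractive Text Summarization

If $\phi'''\ge0$ and $w\ge0$, then $\phi(w^\top\theta)$ has nonnegative third differences. This includes the square-root diversity reward of Lin and Bilmes (2011). Their fidelity term uses a hard cap $\min\{v,a\}$, which is in general not signed at order three. With the soft cap $a(1-e^{-v/a})$ and a linear length penalty, the whole energy falls under Theorem 2.

### 7.3 Higher-Order Markov Random Fields

A polynomial of degree $k-1\ge2$ has vanishing differences of order $k$. Theorem 2 therefore applies whenever its local fields $\Delta_iU$ are bounded. No bound is needed on the degree of the interaction hypergraph or on the absolute sum of the couplings.

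## 8 CONCLUSION

For energies with bounded differences, one sign condition of order at least three makes the Gibbs sampler parallel up to a logarithmic factor. Monotonicity and diminishing returns do not allow any sampler a polynomial speed-up in the worst case. Our hard instances are submodular, and we do not settle the supermodular subclass of order two. We also do not know whether the exponential dependence on $B$ and $k$ in Theorem 2 is necessary.

## References

- Aldous (1983). Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*
- Anari, Das, Haqi (2026). Parallel sampling from the Ising $p$-spin model. arXiv:2607.12348.
- Anari, Gao, Rubinstein (2024). Parallel sampling via counting. *STOC.*
- Bačkurs, Bavarian (2014). On the sum of $L_1$ influences. *CCC.*
- Cattiaux, Guillin (2022). Functional inequalities for perturbed measures with applications to log-concave measures and to some Bayesian problems. *Bernoulli.*
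- Chakrabarty, Graur, Jiang, Sidford (2022). Improved lower bounds for submodular function minimization. arXiv:2207.04342.
- Diaconis, Saloff-Coste (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*
- Dogariu (2026). Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.
- Feldman, Vondrák (2016). Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM J. Comput.*
- Feng, Hayes, Yin (2021). Distributed Metropolis sampler with optimal parallelism. *SODA.*
- Fenwick (1994). A new data structure for cumulative frequency tables. *Softw. Pract. Exp.*
- Filmus, Hatami, Keller, Lifshitz (2016). On the sum of the $L_1$ influences of bounded functions. *Israel J. Math.*
- Gissler, Saremi, Bach (2026). Adjusted scores for discrete Langevin algorithms. arXiv:2602.15587.
- Grathwohl, Swersky, Hashemi, Duvenaud, Maddison (2021). Oops I took a gradient. *ICML.*
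- Holley, Stroock (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*
- Korula, Mirrokni, Zadimoghaddam (2018). Online submodular welfare maximization: greedy beats 1/2 in random order. *SIAM J. Comput.*
- Kou, Wang (2026). Lower bounds for parallel diffusion sampling. arXiv:2610.09166.
- H. Lee (2023). Parallelising Glauber dynamics. arXiv:2307.07131.
- T.-Y. Lee, Yau (1998). Logarithmic Sobolev inequality for some models of random walks. *Ann. Probab.*
- Lin, Bilmes (2011). A class of submodular functions for document summarization. *ACL.*
- Liu, Yin (2022). Simple parallel algorithms for single-site dynamics. *STOC*; arXiv:2111.04044.
- Madras, Randall (2002). Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.*
- Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity.*
- Pozza, Zanella (2024). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.
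- Rebeschini, Karbasi (2015). Fast mixing for discrete point processes. arXiv:1506.02194.
- Rothaus (1985). Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *J. Funct. Anal.*
- Xiang, Zhu, Lei, Xu, Zhang (2023). Efficient informed proposals for discrete distributions via Newton's series approximation. *AISTATS.*
- Zanella (2020). Informed proposals for local MCMC in discrete spaces. *JASA.*
- Zhang, Liu, Liu (2022). A Langevin-like sampler for discrete distributions. *ICML.*

---

Notation introduced in an appendix is local to it.

## A Proof of Theorem 1

Replacing $f$ by $-f$ if necessary, assume that the differences of order $q+1$ are nonnegative. Let $F$ be the multilinear extension. Sums over $J$ range over $|J|=q$. For these $J$, the function $\partial_JF$ is coordinatewise nondecreasing on $[0,1]^d$.

**(1) The diagonal.** Let $\chi(t)=F(t\mathbf 1)$, so that $\chi^{(q)}(t)=q!\sum_J\partial_JF(t\mathbf 1)$ is nondecreasing. Fix $0<\eta\le1/2$. The $q$-th forward difference of $\chi$ with step $\eta/q$ across $[0,\eta]$ has absolute value at most $2^qB$. It equals $(\eta/q)^q\chi^{(q)}$ at some point of that interval. The same holds across $[1-\eta,1]$. Monotonicity and $q^q\le e^qq!$ give
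$$\Big|\sum_J\partial_JF(t\mathbf 1)\Big|\le B(2e/\eta)^q\qquad(\eta\le t\le1-\eta).\tag{2}$$

**(2) Two envelopes.** For $t\in[0,1]$, define
$$a_j(t)=\begin{cases}1/2,&Y_j=1,\\ t/4,&Y_j=0,\end{cases}\qquad b_j(t)=\begin{cases}1/2,&Y'_j=0,\\ 1-t/4,&Y'_j=1,\end{cases}$$
and
$$M_-(t)=\sum_J\big[\partial_JF(\tfrac12\mathbf 1)-\partial_JF(a(t))\big],\qquad M_+(t)=\sum_J\big[\partial_JF(b(t))-\partial_JF(\tfrac12\mathbf 1)\big].$$
Both are nonnegative and nonincreasing in $t$. Put
$$Z_\pm=M_\pm(0)\ \text{ if }q=1,\qquad Z_\pm=q(q-1)\int_0^1t^{q-2}M_\pm(t)\,dt\ \text{ if }q\ge2.$$

The coordinates of $a(t)$ are independent, with mean $\eta=p/2+(1-p)t/4\in[(p+t)/8,1/2]$. Multilinearity gives $\mathbb E\,\partial_JF(a(t))=\partial_JF(\eta\mathbf 1)$. By (2),
$$\mathbb EM_-(t)\le2B\big(16e/(p+t)\big)^q.$$
For $q\ge2$ we have $\int_0^\infty t^{q-2}(p+t)^{-q}\,dt=1/((q-1)p)$. So for every $q\ge1$,
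$$\mathbb EZ_-\le2q(16e)^qB/p.\tag{3}$$

Now $Z_-$ is a nonincreasing function of $Y$ alone. Also, $Y$ stochastically dominates the union of $\Lambda$ independent $\mathrm{Bernoulli}(p/\Lambda)$ vectors. Apply (3) and Markov's inequality to each of these vectors. This gives
$$\mathbb P\big(Z_->4q(16e)^qB\Lambda/p\big)\le2^{-\Lambda}.\tag{4}$$
The same bound holds for $Z_+$. Write $M=M_-+M_+$ and $Z=Z_-+Z_+$.

**(3) A segment from a vertex.** Fix $Y\le\theta\le Y'$ and $w\in\{1/4,1/2\}^d$. Define
$$x_j(t)=\theta_j+tw_j(1-2\theta_j),\qquad\phi(t)=F(x(t)).$$
Both $x(t)$ and $x(1)$ lie between $a(t)$ and $b(t)$. Moreover, $\phi^{(q)}(t)=q!\sum_Jv_J\,\partial_JF(x(t))$ for constants $|v_J|\le1$. Therefore
$$|\phi^{(q)}(t)-\phi^{(q)}(1)|\le q!\,M(t).$$

Let $P$ be the Taylor polynomial of $\phi$ of degree $q$ at $t=1$, and let $h=\phi-P$. We claim that $|h'|\le Z$ on $[0,1]$. For $q=1$ this follows from the last display. For $q\ge2$, Taylor's formula gives
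$$|h'(s)|\le\int_s^1\frac{(t-s)^{q-2}}{(q-2)!}\,q!\,M(t)\,dt\le Z.$$
Since $h(1)=0$, we get $|h|\le Z$ and $|P|\le B+Z$ on $[0,1]$. Markov's inequality for polynomials states that $|P'|\le2q^2\max_{[0,1]}|P|$ on $[0,1]$. Hence
$$\Big|\sum_jw_j(1-2\theta_j)\Delta_jf(\theta)\Big|=|\phi'(0)|\le2q^2B+3q^2Z.$$

Apply this with $w_j=1/2$ exactly where $(1-2\theta_j)\Delta_jf(\theta)\ge0$, and then with the opposite choice. Subtracting gives
$$\sum_j|\Delta_jf(\theta)|\le8\,(2q^2B+3q^2Z).$$
The right side does not depend on $\theta$, so (4) completes the proof. ∎

## B Proof of Theorem 2

Exactness was shown in Section 4. Let $p=1/(1+e^B)$ and $\Lambda=\lceil\log_2(3d^2\tau/\varepsilon)\rceil$. Generate each initial bit as $\mathbf 1\{u\le1/2\}$ from its own uniform $u$.

**(1) All iterates lie in a random subcube.** Fix a sweep. After its step $t$, let $u^{(j)}$ be the most recent uniform used at coordinate $j$, possibly in an earlier sweep or at initialization. Set
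$$Y_{t,j}=\mathbf 1\{u^{(j)}\le p\},\qquad Y'_{t,j}=\mathbf 1\{u^{(j)}\le1-p\}.$$
Given the sequence of chosen coordinates, the $u^{(j)}$ are independent uniforms. So $(Y_t,Y_t')$ satisfies the hypothesis of Theorem 1. Every bit is written with a threshold in $[p,1-p]$, so
$$Y_t\le X^\ell_t\le Y'_t\qquad\text{for all }\ell\ge1.$$

Each $\Delta_jU$ is bounded by $B$ and signed at order $k-1\ge2$. Call time $t$ *good* if the conclusion of Theorem 1 holds on $[Y_t,Y_t']$ for all $d$ of these functions, with bound $L=C^{k-2}B\Lambda/p$. At a good time, any two states of the subcube can be joined inside it by flipping the coordinates where they differ. Hence
$$\sum_i|\Delta_iU(\theta)-\Delta_iU(\theta')|\le L\|\theta-\theta'\|_1\qquad(\theta,\theta'\in[Y_t,Y_t']).\tag{5}$$

**(2) Disagreements die out.** For $\ell\ge1$, let $D^\ell_t$ count the steps $s\le t$ with $y_s^{\ell+1}\ne y_s^\ell$. Then $\|X_t^{\ell+1}-X_t^\ell\|_1\le D_t^\ell$. Let $\Gamma_t$ be the event that times $0,\dots,t-1$ are good, and put $e^\ell_t=\mathbb E[D_t^\ell\mathbf 1_{\Gamma_t}]$.

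The event $\Gamma_s$ and all iterates at time $s-1$ are independent of $(i_s,u_s)$. The function $\sigma$ is $\frac14$-Lipschitz. By (5), on $\Gamma_s$ the conditional probability that $y_s^{\ell+2}\ne y_s^{\ell+1}$ is at most $LD^\ell_{s-1}/(4d)$. The events $\Gamma_t$ decrease, so
$$e_t^{\ell+1}\le\frac L{4d}\sum_{s<t}e_s^\ell .$$
Starting from $e_t^1\le d$, induction gives
$$e_t^{\ell+1}\le d\Big(\frac L{4d}\Big)^\ell\binom t\ell\le\frac{d\,(L/4)^\ell}{\ell!}.$$

For $\ell=\lceil\max\{2L,\Lambda\}\rceil$ this is at most $d2^{-\Lambda}$. Theorem 1 gives $\mathbb P(\Gamma_d^c)\le2d^22^{-\Lambda}$. So the sweep ends within $\ell+2$ rounds, except with probability $3d^22^{-\Lambda}\le\varepsilon/\tau$. A union bound over the sweeps completes the proof. ∎

## C Details and Proof of Theorem 3

We split the coordinates into polylogarithmically many groups and let the energy depend on the group counts. A Gibbs step changes any prescribed count with inverse polylogarithmic probability, so the chain can follow a hidden ascending path of nearly linear length. The path turns at every dyadic scale, which lets us hide it with bounded slopes. Smoothing at a variable radius then makes the energy submodular.

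### C.1 Preliminaries

Take $C_0$ sufficiently large; the constants $C$ do not depend on it. Let $m$ be a power of two between $\frac14C_0\log Q$ and $\frac12C_0\log Q$. Set
$$n=m^3,\quad r=m^{11},\quad\alpha=m^3/r=m^{-8},\quad T=R+1,\quad K=\lfloor\log_2d\rfloor+1.$$
Then $T\le d/m^{37}$ and $K+1\le m/100$.

We use tensorization of variance and entropy over product measures, and three further facts.

- (Holley and Stroock, 1987.) Changing $U$ by at most $\delta$ pointwise multiplies $\kappa(\pi)$ by at most $e^{2\delta}$.
- (Rothaus, 1985.) $\mathrm{Ent}(F^2)\le\mathrm{Ent}((F-\mathbb EF)^2)+2\,\mathrm{Var}\,F$.
- (Lee and Yau, 1998.) If $S$ is a uniform $l$-subset of a $g$-set and $1\le l\le g/2$, then
$$\mathrm{Ent}(f^2)\le\frac{C\log(g/l)}g\,\mathbb E\sum_{i\in S,\,j\notin S}\big(f(S-i+j)-f(S)\big)^2.\tag{6}$$

We also need a standard Hardy inequality. A positive weight $\nu$ on an integer interval is *$a$-peaked at $k_0$* if $\nu(k)\le3e^{-a|k-l|}\nu(l)$ whenever $l$ lies between $k_0$ and $k$, inclusive.

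**Lemma 1.** *If $\nu$ is $a$-peaked at $k_0$ and $0<a\le1$, then $\sum_k\nu(k)(F(k)-F(k_0))^2\le Ca^{-2}\mathcal E_\nu(F)$.*

*Proof.* For $k>k_0$,
$$\sqrt{\nu(k)}\,|F(k)-F(k_0)|\le\sqrt3\sum_{k_0<l\le k}e^{-a(k-l)/2}\sqrt{\nu(l)}\,|F(l)-F(l-1)|.$$
Apply Young's convolution inequality and $\nu(l)\le3\min\{\nu(l),\nu(l-1)\}$. The side $k<k_0$ is symmetric. ∎

### C.2 A Hidden Path with Bounded Slopes

Let $\xi_1,\dots,\xi_T$ be independent and uniform in $\{\pm1\}^n$. For $t\ge1$, let $2^{v(t)}$ be the largest power of two dividing $t$. Using the indexing of Fenwick (1994), define
$$t^*=t-2^{v(t)},\qquad\ell_t=m2^{v(t)},\qquad\gamma_0=0,\qquad\gamma_t=\gamma_{t^*}+\ell_t\xi_t.$$
Iterating the map $*$ from $t-1$ passes through $t^*$. Consequently,
$$\|\gamma_t\|_\infty\le mt,\qquad\|\gamma_{t-1}-\gamma_{t^*}\|_\infty<\ell_t,\qquad\|\gamma_t-\gamma_{t-1}\|_\infty\le2\ell_t.$$

We list *pieces* $0,\dots,N$, each with a centre $b_j$. Stage 0 has one piece, *cone* 0, centred at $\gamma_0$. Stage $t\ge1$ consists, in order, of:

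- *corridors* $(t,u)$ for $u=1,2,4,\dots,\ell_t$, centred at $\gamma_{t-1}+\frac u{\ell_t}(\gamma_t-\gamma_{t-1})$;
- *cone* $t$, centred at $\gamma_t$.

Thus $N\le d^2$. Let $S_j$ be the smallest axis-parallel box containing $b_{j-1}$ and $b_j$, with $S_0=\{0\}$. Put $h_0=0$ and $h_j=h_{j-1}+\|b_j-b_{j-1}\|_1+n$. Define
$$\varphi_j(y)=h_j-\|y-b_j\|_1-\lambda_j\,\mathrm{dist}_{\ell_1}(y,S_j).$$
For a corridor, $\lambda_j=m^2$. For cone $t$, $\lambda_j$ is $m$ times the number of ones in the binary expansion of $t$. So cone $t$ has the form
$$c_t(y)=H_t-L_t\|y-\gamma_t\|_1,\qquad 1\le L_t\le m^2/100,\qquad L_t-L_{t^*}=m.$$

Each $\varphi_j$ is a sum of concave functions of single coordinates. Each summand decreases away from the centre at a rate between $1$ and $2m^2$. Moreover,
$$\varphi_j(b_{j-1})=h_{j-1}+n,\qquad h_j-h_i\ge\|b_j-b_i\|_1\quad(i\le j).\tag{7}$$

For $x\in\mathbb R^n$, define
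$$W_t(x)=\log\sum_{j\text{ in stages }0,\dots,t}\exp\big(m^3\varphi_j(x/r)\big),\qquad W=W_T.$$
The function $W_t$ depends only on $\xi_1,\dots,\xi_t$. It is $2m^{-6}$-Lipschitz in $\ell_1$.

**Lemma 2.** *For $1\le t\le T$ and every $x$, we have $W(x)\ge W_t(x)$ and*
$$\mathbb E[W(x)-W_t(x)\mid\xi_1,\dots,\xi_{t-1}]\le e^{-m/2}.$$

*Proof.* Put $y=x/r$. We first prove two comparisons for an arbitrary stage $t\ge1$, conditionally on $\xi_1,\dots,\xi_{t-1}$.

The height of corridor $(t,u)$ is at most $H_{t-1}+2nu+n(1+\log_2u)\le H_{t-1}+3nu$. Hence $H_t-H_{t-1}\le4n\ell_t$. Since $\sum_{t^*<t'\le t}\ell_{t'}=\ell_t(1+v(t)/2)$, we get $H_t-H_{t^*}\le4nK\ell_t$.

*Cones.* With $e=y-\gamma_{t^*}$,
$$c_{t^*}(y)-c_t(y)=-(H_t-H_{t^*})+\sum_{a=1}^n\big(L_t|e_a-\ell_t\xi_{t,a}|-L_{t^*}|e_a|\big).$$
The summands are independent and have range at most $2L_t\ell_t$. Their means are $L_t\max\{|e_a|,\ell_t\}-L_{t^*}|e_a|\ge m\ell_t$. By Hoeffding's inequality, their sum is at least $nm\ell_t/2$ except with probability $\exp(-nm^2/(8L_t^2))\le e^{-m}$. Outside that event,
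$$c_t(y)\le c_{t^*}(y)-nm^2/4.\tag{8}$$

*Corridors.* Let $j$ be corridor $(t,u)$, and let $D=\mathrm{dist}_{\ell_1}(y,S_j)$. Every point of $S_j$ is within $\ell_1$ distance $2nu$ of $\gamma_{t-1}$. Therefore
$$\varphi_j(y)-c_{t-1}(y)\le(3+2L_{t-1})nu-(m^2-L_{t-1})D\le m^2\Big(\frac{nu}{16}-\frac D2\Big).$$
For $u\ge2$, side $a$ of $S_j$ is $\gamma_{t-1,a}+[u/2,u]\cdot(\xi_{t,a}-w_a)$, where $w=(\gamma_{t-1}-\gamma_{t^*})/\ell_t\in(-1,1)^n$. The two possible sides are at distance $u$ from each other. So at least one of them is at distance at least $u/2$ from $y_a$. Hoeffding's inequality gives $D\ge nu/8$ except with probability $e^{-n/8}$. Thus for every $u\ge1$, except with probability $e^{-m}$,
$$\varphi_j(y)\le c_{t-1}(y)+nm^2/16.\tag{9}$$

Now let $t$ be as in the lemma. Except with conditional probability $Ne^{-m}$, inequalities (8) and (9) hold at all stages from $t$ on. In that case, let $c=\max_{t'<t}c_{t'}(y)$. By induction, every cone from stage $t$ on has value at most $c-nm^2/4$. Every piece after stage $t$ therefore has value at most $c-nm^2/8$. Hence $W(x)-W_t(x)\le Ne^{-m}$.

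In every case, (7) gives $\varphi_j\le\varphi_0+2h_N$, and $h_N\le4nmT^2$. So $W-W_t\le d^3$ always. The expectation is at most $Ne^{-m}(1+d^3)\le e^{-m/2}$. ∎

### C.3 A Monotone Submodular Energy

Take disjoint groups of coordinates $I_0,\dots,I_n$, each of size
$$g=4\Big\lfloor\frac d{4(n+1)}\Big\rfloor\ge m^{34}T/2.$$
The energy will not depend on the remaining coordinates. They are independent fair bits, each with log-Sobolev constant 1, so by tensorization we may ignore them. Define
$$z_a=\sum_{i\in I_a}\theta_i-\frac{3g}4,\qquad z'=(z_1,\dots,z_n),\qquad s=z_0+z_1+\dots+z_n.$$
Let $P=rmT=m^{12}T$. Put $P_0=2nP$, and $P_a=P$ for $a\ge1$. With $\eta$ a standard Gaussian vector in $\mathbb R^n$, set
$$G(z',\rho)=\mathbb E_\eta W(z'+\rho\eta),\qquad \Phi(z)=G\big(z',\sqrt{1+s^2}\big)-\frac1m\int_0^s\operatorname{arsinh}(v)\,dv,$$
$$V(z)=\Phi(z)-\frac{|s|}8-\frac12\sum_{a=0}^n(|z_a|-P_a)_+ .$$
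Finally, let $\delta=d^{-3}$, let the $\omega_\theta$ be independent uniforms on $[0,1]$, and define
$$U(\theta)=\delta\Big\lfloor\frac{V(z)+s\log3}\delta+\omega_\theta\Big\rfloor.\tag{10}$$
Once the $\xi_t$ and $\omega_\theta$ are drawn, $U$ is a fixed function, and the sampler sees its exact values.

**Lemma 3.** *For $|s|\le d$ we have $|\partial_a\Phi|\le1/16$. Every realization of $U$ is submodular and satisfies $0\le\Delta_iU\le2$.*

*Proof.* We have $\partial_aG=\mathbb E\,\partial_aW$ and $\partial_\rho G=\mathbb E\langle\nabla W,\eta\rangle$, where derivatives of $W$ are taken at $z'+\rho\eta$. Both have absolute value at most $2m^{-3}$. In particular,
$$|G(z',\rho)-W(z')|\le2m^{-3}\rho.\tag{11}$$
Since $\operatorname{arsinh}(d)\le m/100$, the bound on $\partial_a\Phi$ follows.

Differentiating the Gaussian density gives
$$\rho\,\partial_a\partial_bG=\mathbb E[\eta_b\,\partial_aW],\qquad\rho\,\partial_a\partial_\rho G=\mathbb E[(|\eta|^2-n)\,\partial_aW],$$
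$$\rho\,\partial_\rho^2G=\mathbb E[(|\eta|^2-n-1)\langle\nabla W,\eta\rangle].$$
By Cauchy–Schwarz, each has absolute value at most $Cm^{-6}n^{3/2}=Cm^{-3/2}$. For $\rho(s)=\sqrt{1+s^2}$ we have $|\rho'|\le1$, $|\rho''|\le1/\rho$ and $\operatorname{arsinh}'=1/\rho$. So for all $0\le a,b\le n$, including $a=b$,
$$\partial_a\partial_b\Phi\le\frac{Cm^{-3/2}-m^{-1}}\rho\le-\frac1{4md}.$$

The other terms of $V$ are concave functions of $s$ or of a single $z_a$, so they are submodular in $\theta$. Rounding changes a second difference by at most $4\delta<1/(4md)$. Hence $U$ is submodular.

A unit step changes $V$ by at most $\frac1{16}+\frac18+\frac12=\frac{11}{16}$. So $|\Delta_iU-\log3|\le\frac{11}{16}+2\delta$, which gives the last claim. ∎

### C.4 The Log-Sobolev Inequality

Let $\pi_0\propto e^{V+s\log3}$ be the distribution before rounding. Under $\pi_0$, the law of $z$ is $\bar\pi\propto e^V\beta$, where
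$$\beta(z)=\prod_{a=0}^n\mathbb P\big(\mathrm{Bin}(g,\tfrac34)=\tfrac{3g}4+z_a\big).$$
Each factor is log-concave with mode 0. Let $\mathcal B=\{z\in\mathbb Z^{n+1}:|z_a|\le2P_a\text{ for all }a\}$. It lies within the range of $z$, since $2P_0\le g/8$. Along its edges,
$$\Big|\log\frac{\beta(z+e_a)}{\beta(z)}\Big|=\Big|\log\frac{3g/4-3z_a}{3g/4+z_a+1}\Big|\le\zeta:=Cm^{-19}.\tag{12}$$

**Lemma 4.** *Every realization satisfies $\kappa(\pi)\le C$.*

*Proof.* By the Holley–Stroock bound, it suffices to treat $\pi_0$.

**(1) The mixture of pieces.** This step is a decomposition argument in the style of Madras and Randall (2002). On $[-2P,2P]^n\cap\mathbb Z^n$, define
$$\mu_j(z')=\exp\Big(m^3\varphi_j(z'/r)-\frac12\sum_{a\ge1}(|z_a|-P)_+\Big),\qquad\mu=\sum_j\mu_j.$$
Each $\mu_j$ is a product weight. Since $|rb_{j,a}|\le P$, its factor $a$ is $\alpha$-peaked at an integer within distance 1 of $rb_{j,a}$. Let $M_j$ be the mass of $\mu_j$, and let $F_j$ be the mean of a function $F$ under $\mu_j/M_j$. Lemma 1 and tensorization give
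$$v_j:=\sum\mu_j\,(F-F_j)^2\le C\alpha^{-2}\mathcal E_{\mu_j}(F).$$

Lemma 1, applied to the coordinate functions, shows that $\|z'/r-b_j\|_1$ has mean at most $Cn/m^3$ under $\mu_j/M_j$. So at least half the mass of $\mu_{j-1}$ lies where $\|z'/r-b_{j-1}\|_1\le n/(4m^2)$. On that set, (7) gives $\varphi_j\ge h_{j-1}+n/2\ge\varphi_{j-1}+n/2$, and hence $\mu_j\ge6\mu_{j-1}$. It follows that
$$M_j\ge3M_{j-1},\qquad\sum\min\{\mu_j,\mu_{j-1}\}\ge M_{j-1}/2.$$

Sum the inequality $(F_j-F_{j-1})^2\le2(F-F_j)^2+2(F-F_{j-1})^2$ against $\min\{\mu_j,\mu_{j-1}\}$. This gives
$$M_{j-1}(F_j-F_{j-1})^2\le4(v_j+v_{j-1}).$$
The sequence $(M_j)$ is 1-peaked at $N$, so Lemma 1 gives $\sum_jM_j(F_j-F_N)^2\le C\sum_jv_j$. Since $\sum_j\mathcal E_{\mu_j}\le\mathcal E_\mu$, we conclude that
$$\sum\mu\,(F-F_N)^2\le C\alpha^{-2}\mathcal E_\mu(F).\tag{13}$$

**(2) From the hyperplane $s=0$ to the box.** Let $\nu=e^V$ on $\mathcal B$. Given $z'$, let $z^0=(-\sum_{a\ge1}z_a,\,z')$ and $F^0(z')=F(z^0)$. The first coordinate of $z^0$ lies in $[-P_0,P_0]$. So by (11), $\nu(z^0)$ and $\mu(z')$ agree within a factor $e$.

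For fixed $z'$, Lemma 3 shows that $\nu$ is $\frac1{16}$-peaked at $z^0$ in the variable $z_0$. Therefore
$$\sum\nu\,(F-F^0)^2\le C\mathcal E_\nu(F),\qquad\sum_{z_0}\nu(z_0,z')\le C\mu(z').$$
Route each edge $z'\to z'+e_a$ along $z^0\to z^0+e_a\to z^0+e_a-e_0$. Weights along a route are comparable, and each edge of $\mathcal B$ is used at most $n$ times. Thus $\mathcal E_\mu(F^0)\le Cn\,\mathcal E_\nu(F)$. With (13), we obtain
$$\min_c\sum_{\mathcal B}\nu\,(F-c)^2\le Cm^{19}\mathcal E_\nu(F).\tag{14}$$

**(3) The binomial factor.** We use a Lipschitz perturbation argument, as in Cattiaux and Guillin (2022). Choose $c$ so that $(F-c)\sqrt\beta$ has $\nu$-mean zero, and apply (14) to this function. The discrete product rule and (12) give
$$\sum_{\mathcal B}\bar\pi\,(F-c)^2\le Cm^{19}\Big(\mathcal E_{\bar\pi}(F)+n\zeta^2\sum_{\mathcal B}\bar\pi\,(F-c)^2\Big).$$
Since $m^{19}n\zeta^2\le Cm^{-16}$, the last term can be absorbed:
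$$\sum_{\mathcal B}\bar\pi\,(F-c)^2\le Cm^{19}\mathcal E_{\bar\pi}(F).\tag{15}$$

**(4) The tails.** Fix all coordinates except $z_a$. On the ray $z_a\ge P_a$, the weight $\bar\pi$ is $\frac14$-peaked at $P_a$, because $\frac12-\frac18-\frac1{16}>\frac14$. The mass beyond $2P_a$ is at most $Ce^{-P/4}$ times the weight at $P_a$. The ray $z_a\le-P_a$ is symmetric. On each ray, compare $F$ with its value at the endpoint and apply Lemma 1. Since $Cne^{-P/4}\le1/d$,
$$\sum_a\mathbb E_{\bar\pi}\big[F^2\mathbf 1_{|z_a|>2P_a}\big]\le C\mathcal E_{\bar\pi}(F)+d^{-1}\mathbb E_{\bar\pi}F^2.\tag{16}$$
Apply this to $F-c$ and add (15). This gives
$$\mathrm{Var}_{\bar\pi}F\le Cm^{19}\mathcal E_{\bar\pi}(F).\tag{17}$$

**(5) Entropy of the counts.** The function $V$ is 1-Lipschitz in $\ell_1$, and it attains its maximum where $|z_a|\le P_a$ for all $a$. So $\max V-V(z)\le3nP+\|z\|_1$. The standard entropy bound for binomial probabilities gives $-\log\beta(z)\le(n+1)\log(g+1)+4\|z\|_1$. Hence
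$$\log\frac1{\bar\pi(z)}\le CnP+5g\sum_a\mathbf 1_{|z_a|>2P_a}.$$
Since $\bar\pi(z)F(z)^2\le\mathbb E_{\bar\pi}F^2$, inequality (16) yields
$$\mathrm{Ent}_{\bar\pi}(F^2)\le\mathbb E_{\bar\pi}\big[F^2\log(1/\bar\pi)\big]\le Cg\,\mathcal E_{\bar\pi}(F)+CnP\,\mathbb E_{\bar\pi}F^2.$$
Now use Rothaus's inequality, (17), and $nPm^{19}=m^{34}T\le2g$. We obtain
$$\mathrm{Ent}_{\bar\pi}(F^2)\le Cg\,\mathcal E_{\bar\pi}(F).\tag{18}$$

**(6) Back to the cube.** Given $f$, let $F(z)=\mathbb E_{\pi_0}[f^2\mid z]^{1/2}$. Then
$$\mathrm{Ent}_{\pi_0}(f^2)=\mathrm{Ent}_{\bar\pi}(F^2)+\mathbb E\,\mathrm{Ent}(f^2\mid z).$$

For the first term, let $(\theta,\theta')$ be a uniform cube edge between the level sets of $z$ and $z+e_a$. Each endpoint is uniform on its level set, so
$$(F(z)-F(z+e_a))^2\le\mathbb E(f(\theta)-f(\theta'))^2.$$
In one of the two level sets, every state meets at least $g/2$ such edges. Neighbouring states have probabilities within a factor $e^2$. So these edges have total weight at least $g\min\{\bar\pi(z),\bar\pi(z+e_a)\}/C$ in $\mathcal E_{\pi_0}$. Thus $g\,\mathcal E_{\bar\pi}(F)\le C\mathcal E_{\pi_0}(f)$, and (18) bounds the first term.

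For the second term, note that given $z$ the groups are independent uniform subsets of prescribed sizes. Consider a group whose subset $S$ has size $1\le l\le g/2$. Route each exchange $S\to S-i+j$ through $S+j$. The expectation in (6) is then at most $4l\,\mathbb E\sum_{j\notin S}(f(S+j)-f(S))^2$, and $(l/g)\log(g/l)\le1$. For $l>g/2$, use complements; the cases $l=0$ and $l=g$ are trivial. Tensorization gives
$$\mathbb E\,\mathrm{Ent}(f^2\mid z)\le C\,\mathbb E_{\pi_0}\sum_j(\Delta_jf)^2\le C\mathcal E_{\pi_0}(f).\qquad∎$$

### C.5 Conclusions

Let $A=\{\theta:\|z'/r-\gamma_T\|_1\le n\}$.

**(1) The target is concentrated on $A$.** Let $z^\star$ be the point with $z'=r\gamma_T$ and $s=0$. By (11), $V(z^\star)\ge m^3h_N-1$. For any $z$, put $D=\|z'-r\gamma_T\|_1$. By (7),
$$W(z')\le\log(N+1)+m^3h_N-\alpha D.$$
Log-concavity and (12) give $\log(\beta(z)/\beta(z^\star))\le\zeta(2D+|s|)$. The term $-|s|/8$ in $V$ absorbs both $\zeta|s|$ and the growth in $s$ from (11). Since $\zeta\le\alpha/4$,
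$$\log\frac{\bar\pi(z)}{\bar\pi(z^\star)}\le\log(N+1)+2-\frac{\alpha D}2.$$
Outside $A$ we have $\alpha D\ge m^3n$, while $z$ takes at most $e^{mn}$ values. Rounding changes probabilities by at most a factor $e^{2\delta}$. Hence $\pi(A)\ge1-e^{-m}$ for every realization.

**(2) The sampler misses $A$.** Fix the sampler's own randomness. We may assume that it never repeats a query. Define $V_t$ and $U_t$ as in (10), with $W_t$ in place of $W$ and the same $\omega_\theta$. In the *ideal run*, round $t$ is answered by $U_t$.

The queries of ideal round $t$ depend only on $\xi_1,\dots,\xi_{t-1}$ and on the $\omega_\theta$ at earlier queries. Given this information, the later $\xi$'s and the $\omega_\theta$ at new points keep their independent laws. For a uniform $\omega$,
$$\mathbb P(\lfloor a+\omega\rfloor\ne\lfloor b+\omega\rfloor)\le|a-b|.$$
Also, $V-V_t$ is a Gaussian average of $W-W_t$. By Lemma 2, each query of round $t$ has $U(\theta)\ne U_t(\theta)$ with probability at most $d^3e^{-m/2}$. So the real and ideal runs coincide except with probability $RQd^3e^{-m/2}$.

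Since $T=R+1$, the ideal output is independent of $\xi_T$. Condition on everything except $\xi_T$. Independently for each $a\ge1$, the output has $|z_a/r-\gamma_{T,a}|\ge m$ with probability at least $1/2$. It therefore lies in $A$ with probability at most $e^{-n/8}$.

Now average over the sampler's randomness and over $U$. For some realization of $U$, the output lies in $A$ with probability at most $RQd^3e^{-m/2}+e^{-n/8}$. Its total variation distance from $\pi$ is then at least
$$1-e^{-m}-RQd^3e^{-m/2}-e^{-n/8}\ge1-1/Q.$$
Together with Lemmas 3 and 4, this proves Theorem 3. ∎
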